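# Gain-Scheduled Proportional-Integral Projected Gradient Method for Conic Optimization at Any Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large conic programs in control consist of small blocks coupled along a graph, and each constraint must hold to a given tolerance. We determine how many iterations this costs the extrapolated proportional-integral projected gradient method (xPIPG). With constant step sizes, on every graph of bounded degree, the worst-case violation of a constraint has the order of the square root of an electrical capacity. The iteration count is therefore bounded independently of the problem size on chains and planar grids, but not on three-dimensional grids. We then introduce a rule by which each constraint raises its own integral gain. After $k$ iterations, the resulting method returns either a local proof of infeasibility or a nearly optimal point that violates each constraint by $O(\ln(kN_o)/k)$, where $N_o$ counts the blocks within distance $2k+1$ of that constraint. No constraint qualification is needed. As a function of $k$ and $N_o$, this rate is optimal among all local methods.

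## I. Introduction

Consider the conic program

$$
\underset{z}{\text{minimize}}\ \ f(z)=\tfrac12 z^\top Pz+q^\top z\qquad\text{subject to}\quad Hz-g\in\mathbb K,\ \ z\in\mathbb D, \tag{1}
$$

with $P\succeq0$, a closed convex cone $\mathbb K$, and a closed convex set $\mathbb D$. A vector $\overline w$ in the polar cone $\mathbb K^\circ$ is a *proof of infeasibility* if

$$
\inf_{z\in\mathbb D}\ \langle Hz-g,\overline w\rangle>0. \tag{2}
$$

Yu, Elango, Açıkmeşe and Topcu [1], building on [2], [3], showed that xPIPG asymptotically either satisfies the optimality conditions of (1) or certifies primal or dual infeasibility. The method solves no linear systems, and its intended use is on large problems. Their experiments stop when the residuals are small in the $\ell_\infty$-norm. This raises a basic question: *can such a method meet a tolerance on every constraint, or prove infeasibility, in a number of iterations that does not grow with the problem?*

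The theory of [1]–[7] does not answer it. Where that theory gives rates, they involve Euclidean distances, which grow like $\sqrt N$ for $N$ blocks. Many also involve Lagrange multipliers, which may be large or absent. Size-independent results are known under additional structure. They include decay of sensitivity and Schwarz methods under uniform regularity or controllability [8], [9], spectral bounds for condensed predictive control [10], and local algorithms for linear programs with nonnegative data [11], [12].

The closest result is due to Sherman [13], with a refinement in [14]. For $m$ linear inequalities over a box, his area-convex regularizer reaches $\ell_\infty$-accuracy $\epsilon$ in $O(\epsilon^{-1}\ln m)$ iterations. It uses entropic dual updates that are normalized over all constraints.

We answer the question for products of bounded convex sets and arbitrary convex cones.

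1. A step-size rule gives xPIPG the complexity $O(\epsilon^{-1}\ln(1/\epsilon))$ on every graph of polynomial growth, whatever its size, and its proofs of infeasibility are local (Theorem 1). On an arbitrary graph the complexity is $O(\epsilon^{-1}\ln(N/\epsilon))$. Euclidean projections alone thus give a rate of Sherman's type, here with a quadratic objective and no assumption on multipliers.
2. No local method has a better rate in terms of the number of nearby blocks, even with unlimited computation (Theorem 2).
3. For constant step sizes, we find the exact order of the worst-case violation on every graph of bounded degree (Theorem 3). Size independence holds on grids of dimension one and two and fails from dimension three on, as in Pólya's theorem on random walks.
4. For feasible, strongly convex optimal control, the last iterate of unmodified xPIPG has stagewise residual $O(k^{-1/4})$ for every horizon. The exponent is sharp (Theorem 4).

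We illustrate these results on grids and on the oscillating-masses benchmark of [1].

## II. Notation and preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. For $M\succeq0$, put $\langle u,u'\rangle_M=\langle u,Mu'\rangle$ and $\|u\|_M^2=\langle u,u\rangle_M$. For a closed convex set $\mathbb S$, we write $\pi_{\mathbb S}$, $d(\cdot\,|\,\mathbb S)$ and $N_{\mathbb S}$ for its projection, distance function and normal cone. We use Moreau's orthogonal decomposition $\eta=\pi_{\mathbb K}[\eta]+\pi_{\mathbb K^\circ}[\eta]$ and the identity

$$
N_{\mathbb K^\circ}(w)=\{y\in\mathbb K:\langle y,w\rangle=0\},\qquad w\in\mathbb K^\circ. \tag{3}
$$

Let $\mathcal G$ be a graph with $N$ nodes. We write $i\sim p$ for adjacent nodes and $B(o,r)$ for the set of nodes within distance $r$ of $o$. Optimization (1) is a *problem on $\mathcal G$* if its variables and constraints split into possibly empty blocks indexed by the nodes, with

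$$
\mathbb D=\prod_i\mathbb D_i,\qquad \mathbb K=\prod_i\mathbb K_i,\qquad P=\operatorname{diag}(P_i),\qquad H_{ip}=0\ \text{ unless } p=i\text{ or }p\sim i.
$$

The blocks may have any dimension. We write $f(z)=\sum_if_i(z_i)$. The *violation* at node $i$ is

$$
v_i(z)=d\big((Hz-g)_i\,\big|\,\mathbb K_i\big).
$$

For a function $\phi$ on the nodes, $\Phi$ multiplies block $i$ of a vector by $\phi_i$. Let $\mathcal E(\phi)$ be the sum of $(\phi_i-\phi_p)^2$ over all edges. For $\lambda>0$, the *capacity* of node $o$ is

$$
\operatorname{cap}(o,\lambda)=\min\{\mathcal E(\phi)+\lambda\|\phi\|^2:\ \phi_o=1\}. \tag{4}
$$

Replacing $\phi$ by $|\phi|$ shows that the minimizer is nonnegative. On an infinite connected graph of bounded degree, $\operatorname{cap}(o,\lambda)\to0$ as $\lambda\to0$ exactly when the random walk is recurrent [17, Ch. 2].

## III. Gain-scheduled proportional-integral projected gradient method

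Algorithm 1 states the method. For a node $o$, let $N_o=|B(o,2k+1)|$. The *local problem at $o$* keeps only the nodes in $B(o,2k+1)$, and sets to zero the rows of $H$ and $g$ at distance exactly $2k+1$.

> **Algorithm 1** (gain-scheduled xPIPG)
>
> **Input:** $k\ge1$ and $\rho\in[1,2)$. Set $\kappa=3/(2-\rho)$, $\xi^1=0$, $\eta^1=0$, and $\beta_i^1=1$ for all $i$.
>
> 1. **For** $j=1,\dots,k$, execute each of lines 2–6 at all nodes $i$:
> 2. $\quad\alpha_i^j=\big(1+\sum_p\|H_{pi}\|\,\beta_p^j\big)^{-1}$
> 3. $\quad z_i^{j+1}=\pi_{\mathbb D_i}\big[\xi_i^j-\alpha_i^j(P\xi^j+q+H^\top\eta^j)_i\big]$
> 4. $\quad w_i^{j+1}=\pi_{\mathbb K_i^\circ}\big[\eta_i^j+\beta_i^j(H(2z^{j+1}-\xi^j)-g)_i\big]$
> 5. $\quad\xi_i^{j+1}=(1-\rho)\xi_i^j+\rho z_i^{j+1},\qquad\eta_i^{j+1}=(1-\rho)\eta_i^j+\rho w_i^{j+1}$
> 6. $\quad\beta_i^{j+1}=\max\{\beta_i^j,\ \|\eta_i^{j+1}\|/\kappa\}$
> 7. **If** $\beta_o^{k+1}\le4kN_o$ at every node $o$, **return** $\hat z^k=\frac1k\sum_{j=1}^kz^{j+1}$.
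> 8. **Otherwise**, pick a node $o$ that fails this test and run lines 1–6 afresh on the local problem at $o$. **Return** $\overline w=\sum_{j=1}^kw^{j+1}$ from that run, padded with zeros.

Lines 3–5 are the xPIPG iteration. We call the method *gain-scheduled* because line 6 ties the gain of each integrator to the largest state it has reached.

The ingredients have precedents. Line 2 is a diagonal preconditioner in the manner of [15]. Weighting the primal metric by the size of the dual variables is the idea behind Sherman's regularizer [13]. Step sizes proportional to a running maximum of the distance traveled appear in [16]. The new observation is that raising a gain releases more dual energy than it adds to the primal energy.

**Assumption 1.** Optimization (1) is a problem on $\mathcal G$. Each $\mathbb D_i$ is a nonempty closed convex subset of the unit ball, and each $\mathbb K_i$ is a closed convex cone. For some $\theta\in[0,1]$ and all $i$,

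$$
\sum_p\|H_{ip}\|\le1,\qquad\|g_i\|\le1,\qquad0\preceq P_i\preceq\theta I,\qquad\|q_i\|\le\theta.
$$

When the sets $\mathbb D_i$ are bounded, these inequalities only fix the units of the variables, constraints and objective. The degree of $\mathcal G$ is unrestricted in this section.

**Lemma 1.** *Under Assumption 1, for all $z\in\mathbb D$ and $0\le J\le k$,*

$$
2\rho\sum_{j=1}^J\Big(f(z^{j+1})-f(z)-\langle w^{j+1},Hz-g\rangle\Big)+\frac59\kappa^2\sum_i(\beta_i^{J+1}-1)\le2N. \tag{5}
$$

*Proof.* See Appendix A.

By Lemma 1, the gains of a feasible problem grow at most linearly in $k$. A constraint that stays violated makes its gain grow exponentially. Comparing the two rates gives the main result.

**Theorem 1.** *Let Assumption 1 hold. For a node $o$, put*

$$
b_o=\frac{6\ln(11kN_o)}{\rho(2-\rho)\,k},\qquad\epsilon_o=\min_{z\in\mathbb D}\ \max_{i\in B(o,2k)}v_i(z).
$$

1. *If $\beta_o^{k+1}\le4kN_o$, then $v_o(\hat z^k)\le b_o$.*
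2. *If $\beta_o^{k+1}>4kN_o$, then line 8 at $o$ gives a proof of infeasibility supported in $B(o,2k)$.*
3. *In both cases, $v_o(\hat z^k)\le18\epsilon_o+b_o$.*
4. *Every feasible $z$ satisfies $f(\hat z^k)\le f(z)+N/(\rho k)$.*

*Proof.* See Appendix B.

Fix $\rho$, and suppose that $|B(o,r)|\le br^d$ for all $o$ and $r\ge1$, with constants $b,d$. Then some $k=O(\epsilon^{-1}\ln(1/\epsilon))$, independent of $N$, suffices for accuracy $\epsilon$. The output is either an exact proof of infeasibility, or a point with every violation at most $\epsilon$ and excess cost at most $\epsilon$ per block. If no point of $\mathbb D$ meets the tolerance, the output must be a proof. Even then, by part 3, $\hat z^k$ comes within a constant factor, up to $b_o$, of the least violation achievable around each node.

Call a method *$r$-local* if its output $z_p\in\mathbb D_p$ at each node $p$ is a function of the graph and of the data at nodes in $B(p,r)$. The data at $i$ are $\mathbb D_i,\mathbb K_i,P_i,q_i,g_i$ and block row $i$ of $H$. The computation of $\hat z^k$ is $2k$-local.

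**Theorem 2.** *Consider any $r$-local method.*

1. *If $\max\{r^2,2^{12}\}\le N\le2^r$, there is a feasible problem satisfying Assumption 1, with at most $N$ nodes and degree at most three, on which some violation is at least $\log_2N/(144r)$.*
2. *There is a feasible problem on a path, satisfying Assumption 1, on which some violation is at least $1/(2r+2)$.*

*Proof.* See Appendix C.

Thus the bound $b_o$ is optimal up to a constant factor throughout the range in part 1, including its logarithm. On paths it is optimal up to that logarithm.

## IV. Constant step sizes

In this section, *xPIPG* means lines 3–5 with $\alpha_i^j=\alpha$ and $\beta_i^j=\beta$, started from zero. We impose the step-size condition of [1] uniformly in the problem size.

**Assumption 2.** The degrees of $\mathcal G$ are at most $\Delta$, and $\|H\|\le\nu$. The constants satisfy $\alpha,\beta,\nu>0$, $\alpha(1+\beta\nu^2)<1$ and $\rho\in[1,2)$.

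Below, $c$ and $C$ denote positive constants that depend only on $\Delta,\nu,\alpha,\beta,\rho$. Their values may change from line to line.

**Theorem 3.** *Fix a graph $\mathcal G$ of degree at most $\Delta$, a node $o$, $\theta\in[0,1]$ and $k\ge1$. Put $\lambda_k=k^{-2}+\theta k^{-1}$.*

1. *Let Assumptions 1 and 2 hold, and let $\phi\ge0$ with $\phi_o=1$. Either $\Phi^2\sum_{j=1}^Jw^{j+1}$ is a proof of infeasibility for some $J\le k$, or*
$$
v_o(\hat z^k)^2\le C\big(\mathcal E(\phi)+\lambda_k\|\phi\|^2\big).
$$
2. *There is a feasible problem on $\mathcal G$ satisfying both assumptions, with $P=\theta I$, such that every convex combination $z$ of $z^2,\dots,z^{k+1}$ has $v_o(z)^2\ge c\operatorname{cap}(o,\lambda_k)$.*

*Hence the worst value of $v_o(\hat z^k)$ over feasible problems on $\mathcal G$ has the exact order $\sqrt{\operatorname{cap}(o,\lambda_k)}$.*

*Proof.* See Appendix D.

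**Remark 1.** When $\theta=0$, the primal iterates depend on the step sizes only through $\alpha\beta$. Tuning the ratio $\beta/\alpha$ therefore cannot avoid the lower bound.

The stopping rule in [1] tests the last iterate. Its optimality residual at node $o$ is

$$
e_o^j=d\big((Hz^{j+1}-g)_o\,\big|\,N_{\mathbb K_o^\circ}(w_o^{j+1})\big)+d\big(-(Pz^{j+1}+q+H^\top w^{j+1})_o\,\big|\,N_{\mathbb D_o}(z_o^{j+1})\big).
$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, let (1) be feasible, and let $P\succeq\mu I$ with $\mu>0$. With $C$ also depending on $\mu$,*

$$
\frac1k\sum_{j=1}^k(e_o^j)^2\le C\operatorname{cap}(o,1/k),\qquad(e_o^k)^2\le\frac Ck\sum_i\exp\Big(-\frac{2\operatorname{dist}(o,i)}{\sqrt k}\Big).
$$

*In particular, $\max_oe_o^k\le Ck^{-1/4}$ on a path of any length.*

*Proof.* See Appendix E.

By (3), $e_o^k\ge v_o(z^{k+1})$. Theorem 3 with $\theta=1$ and Lemma 2 below therefore show that the exponent $1/4$ is sharp.

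## V. Examples

### A. Grids

**Lemma 2.** *On the grid $\{1,\dots,n\}^d$ with $N=n^d$ nodes, for every $o$ and $0<\lambda\le2$, the capacity has the order $\min\{\lambda N,\chi_d(\lambda)\}$, with constants depending only on $d$. Here*

$$
\chi_1(\lambda)=\sqrt\lambda,\qquad\chi_2(\lambda)=\frac1{\ln(2+1/\lambda)},\qquad\chi_d(\lambda)=1\quad(d\ge3).
$$

*Proof.* See Appendix F.

Table I lists the resulting rates. On large planar grids, constant step sizes need $\exp(\Theta(\epsilon^{-2}))$ iterations in the worst case. In three dimensions they need a power of $N$, even for a fixed small tolerance.

**Table I.** Worst-case violation of $\hat z^k$ on feasible grid problems, for $k\ge2$. The xPIPG entries are exact orders.

| Grid | xPIPG, $\theta=0$ | xPIPG, $\theta=1$ | Algorithm 1 |
|---|---|---|---|
| $d=1$ | $\min\{\sqrt N/k,\ k^{-1/2}\}$ | $\min\{\sqrt{N/k},\ k^{-1/4}\}$ | $O(\ln k/k)$ |
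| $d=2$ | $\min\{\sqrt N/k,\ (\ln k)^{-1/2}\}$ | $\min\{\sqrt{N/k},\ (\ln k)^{-1/2}\}$ | $O(\ln k/k)$ |
| $d\ge3$ | $\min\{\sqrt N/k,\ 1\}$ | $\min\{\sqrt{N/k},\ 1\}$ | $O(\ln k/k)$ |

### B. Oscillating masses

The benchmark of [1] steers $l$ masses to the origin in $\tau$ steps. It has $P=I$ and the constraints $x_{t+1}=Ax_t+Bu_t$, $\|x_t\|_\infty\le1$ and $\|u_t\|_\infty\le\frac12$. Assume that the initial state also lies in the unit box.

The dynamics sample a generator of $\ell_\infty$-operator norm at most $4$ with period $0.1$. Hence $1+\|A\|_\infty+\|B\|_\infty\le1+1.1e^{0.4}<3$. Take one node per scalar variable, and attach each equation to its entry of $x_{t+1}$. Join nodes whose time indices differ by at most one. Dividing $H$ by $3$ gives Assumption 1, with $N_o\le21lk$. In the original units, Algorithm 1 either proves infeasibility or returns a point with

$$
\|H\hat z^k-g\|_\infty\le\frac{18\ln(231\,lk^2)}{\rho(2-\rho)\,k}\qquad\text{for every horizon }\tau.
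$$

For unmodified xPIPG, take one node per time step. The graph is a path, and $\|H\|\le1+\|A\|+\|B\|$. Scalar rescaling gives Assumption 1 and preserves $\alpha$ and $\beta\|H\|^2$. For boxes, each quantity in the stopping rule of [1, Sec. IV] is at most a constant times $\max_oe_o^k$. By Theorem 4, feasible instances meet that rule within $O(\epsilon^{-4})$ iterations. The constant depends on $l$ and the parameters of the method, but not on $\tau$ or the initial state.

## VI. Conclusions

The scalability of xPIPG with constant step sizes is governed by the capacity of the constraint graph. Letting each constraint schedule its own gain replaces capacity by the logarithm of a local volume, which is optimal among local methods.

The results require bounded blocks, and the guarantee for Algorithm 1 concerns the averaged iterate. We have not determined whether a first-order method can avoid the factor $\ln k$ on paths. The constants are not optimized, and we report no numerical experiments.

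## Appendix A. Proof of Lemma 1

Formulas (6)–(10) below hold for arbitrary positive step sizes. Put

$$
\zeta^j=(\xi^j,\eta^j),\quad y^{j+1}=(z^{j+1},w^{j+1}),\quad\delta^j=y^{j+1}-\zeta^j,\quad
M_j=\begin{bmatrix}\operatorname{diag}(I/\alpha_i^j)-P&-H^\top\\-H&\operatorname{diag}(I/\beta_i^j)\end{bmatrix}.
$$

Then $\zeta^{j+1}=\zeta^j+\rho\delta^j$. Subscripts $z$ and $w$ denote primal and dual parts. The optimality conditions of the projections are

$$
\begin{aligned}
-H^\top w^{j+1}-(M_j\delta^j)_z&\in Pz^{j+1}+q+N_{\mathbb D}(z^{j+1}),\\
Hz^{j+1}-g-(M_j\delta^j)_w&\in N_{\mathbb K^\circ}(w^{j+1}).
\end{aligned} \tag{6}
$$

Both inclusions hold block by block. Fix $z\in\mathbb D$ and $\phi\ge0$. Put $u^j=\zeta^j-(z,0)$ and $f_\phi=\sum_i\phi_i^2f_i$. Pair the first inclusion with $\Phi^2(z^{j+1}-z)$ and the second with $\Phi^2w^{j+1}$. Convexity and (3) give

$$
\begin{aligned}
&f_\phi(z^{j+1})-f_\phi(z)-\langle\Phi^2w^{j+1},Hz-g\rangle\\
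&\qquad\le-\langle\Phi^2(u^j+\delta^j),M_j\delta^j\rangle+\langle w^{j+1},(\Phi^2H-H\Phi^2)(z^{j+1}-z)\rangle.
\end{aligned} \tag{7}
$$

For any $M\succeq0$, expanding squares gives

$$
-2\rho\langle u+\delta,\delta\rangle_M=\|u\|_M^2-\|u+\rho\delta\|_M^2-\rho(2-\rho)\|\delta\|_M^2. \tag{8}
$$

Since $\|\xi_i^{j+1}\|\le(\rho-1)\|\xi_i^j\|+\rho$, induction and Assumption 1 yield

$$
\|\xi_i^j\|\le\frac\rho{2-\rho},\qquad\|\xi_i^j-z_i\|\le\frac23\kappa,\qquad\rho\big\|(H(2z^{j+1}-\xi^j)-g)_i\big\|\le\frac{\rho(6-2\rho)}{2-\rho}\le\frac32\kappa. \tag{9}
$$

Sum the second inclusion in (6) over $j$. By (3), the sum lies in $\mathbb K$. Since $\|(H\xi^{k+1})_i\|\le\kappa$, we get

$$
\rho k\,v_i(\hat z^k)\le\kappa+\Big\|\sum_{j=1}^k\frac{\eta_i^{j+1}-\eta_i^j}{\beta_i^j}\Big\|. \tag{10}
$$

Now use the step sizes of Algorithm 1. For any $(x,w)$, line 2 and Assumption 1 give

$$
\langle(x,w),M_j(x,w)\rangle\ge\sum_{i,p}\|H_{ip}\|\Big(\beta_i^j\|x_p\|^2-2\|x_p\|\|w_i\|+\frac{\|w_i\|^2}{\beta_i^j}\Big)\ge0.
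$$

So (7) with $\phi\equiv1$, together with (8), implies

$$
2\rho\big(f(z^{j+1})-f(z)-\langle w^{j+1},Hz-g\rangle\big)\le\|u^j\|_{M_j}^2-\|u^{j+1}\|_{M_j}^2. \tag{11}
$$

Updating the gains changes the last term by

$$
\|u^{j+1}\|_{M_{j+1}}^2-\|u^{j+1}\|_{M_j}^2=\sum_i(\beta_i^{j+1}-\beta_i^j)\Big[\sum_p\|H_{ip}\|\,\|\xi_p^{j+1}-z_p\|^2-\frac{\|\eta_i^{j+1}\|^2}{\beta_i^j\beta_i^{j+1}}\Big].
$$

If $\beta_i^{j+1}>\beta_i^j$, then $\|\eta_i^{j+1}\|=\kappa\beta_i^{j+1}$. By (9), the bracket is then at most $\frac49\kappa^2-\kappa^2=-\frac59\kappa^2$. Add this estimate to (11) and sum over $j\le J$. Since

$$
\|u^1\|_{M_1}^2\le\sum_i\Big(1+\sum_p\|H_{pi}\|\Big)\le2N,
$$

we obtain (5). ∎

## Appendix B. Proof of Theorem 1

*The gain bounds the violation.* By Moreau's decomposition, $\|(1-\rho)\eta+\rho\pi_{\mathbb K_i^\circ}[\eta]\|\le\|\eta\|$. Line 6 ensures $\|\eta_i^j\|\le\kappa\beta_i^j$. Projections are nonexpansive, so (9) gives

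$$
\|\eta_i^{j+1}\|\le\tfrac52\kappa\beta_i^j,\qquad\beta_i^{j+1}\le\tfrac52\beta_i^j,\qquad\|w_i^{j+1}\|\le\tfrac52\kappa\beta_i^j. \tag{12}
$$

The last bound holds because $w_i^{j+1}$ lies on the segment from $\eta_i^j$ to $\eta_i^{j+1}$. Summation by parts gives

$$
\sum_{j=1}^k\frac{\eta_i^{j+1}-\eta_i^j}{\beta_i^j}=\frac{\eta_i^{k+1}}{\beta_i^{k+1}}+\sum_{j=1}^k\frac{\eta_i^{j+1}}{\beta_i^{j+1}}\Big(\frac{\beta_i^{j+1}}{\beta_i^j}-1\Big).
$$

Since $x-1\le2\ln x$ on $[1,\frac52]$, this vector has norm at most $\kappa(1+2\ln\beta_i^{k+1})$. By (10),

$$
v_i(\hat z^k)\le\frac{2\kappa}{\rho k}\big(1+\ln\beta_i^{k+1}\big). \tag{13}
$$

Part 1 follows because $4e<11$.

*The gain is determined locally.* We claim that, for $0\le j\le k$, the original run and the run on the local problem at $o$ have the same values of $(\xi_i^{j+1},\eta_i^{j+1},\beta_i^{j+1})$ on $B(o,2k-2j)$. This is clear for $j=0$. If it holds for $j-1$, then lines 2–3 agree on $B(o,2k-2j+1)$, because they use only states and rows in $B(o,2k-2j+2)\subseteq B(o,2k)$. Lines 4–6 then agree on $B(o,2k-2j)$, which proves the claim. In particular, both runs have the same $\beta_o^{k+1}$.

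*Parts 2 and 3.* Consider the local run, and put $S_j=\sum_i\beta_i^j$. Each $f_i$ takes values in $[-1,\frac32]$ on $\mathbb D_i$. Lemma 1 therefore gives, for all $z\in\mathbb D$ and $J\le k$,

$$
\tfrac59\kappa^2(S_{J+1}-N_o)\le12kN_o+2\rho\sum_{j=1}^J\langle w^{j+1},Hz-g\rangle. \tag{14}
$$

The dual iterates of this run vanish outside $B(o,2k)$. The inner products are thus the same for the local and the original data.

Note that $\frac59\kappa^2\ge5$. If $\beta_o^{k+1}>4kN_o$, then (14) with $J=k$ gives

$$
2\rho\langle\overline w,Hz-g\rangle\ge5(4kN_o-1)-12kN_o\ge3\qquad\text{for all }z\in\mathbb D.
$$

Since $\overline w\in\mathbb K^\circ$, this proves part 2.

Next let $z$ attain $\epsilon_o$. For $w_i\in\mathbb K_i^\circ$, we have $\langle w_i,(Hz-g)_i\rangle\le\|w_i\|v_i(z)$. By (12) and (14),

$$
S_{J+1}\le4kN_o+\frac{9\rho\epsilon_o}\kappa\sum_{j=1}^JS_j,\qquad0\le J\le k.
$$

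Induction gives $\beta_o^{k+1}\le S_{k+1}\le4kN_o(1+9\rho\epsilon_o/\kappa)^k$. Substituting in (13) proves part 3.

*Part 4.* Apply (5) to the original run with a feasible $z$. Then $\langle w^{j+1},Hz-g\rangle\le0$, and the claim follows from the convexity of $f$. ∎

## Appendix C. Proof of Theorem 2

We use the indistinguishability argument for graphs of large girth [19]. The fact that a tree can carry a bounded flow with a source at every branch point is familiar from the theory of amenability [20]. Throughout, $f=0$.

*Part 1.* For each integer $\gamma\ge3$, there is a 3-regular graph with $n\le2^{\gamma+1}$ vertices and no cycle shorter than $\gamma$ [18]. Take

$$
\gamma=\lfloor\tfrac14\log_2N\rfloor,\qquad L=\lceil(2r+6)/\gamma\rceil.
$$

The hypotheses give $r\ge12$, $3\le\gamma\le r/4$, $\gamma\ge\frac3{16}\log_2N$ and $L\le3r/\gamma\le\sqrt N$. Replace each edge by a path of $L$ edges. The new graph has at most $\frac32nL\le3N^{3/4}\le N$ nodes, and its girth is at least $2r+6$.

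Orient the edges arbitrarily. Give each edge a flow variable in $[-\frac12,\frac12]$, stored at its tail. Let $(Hz)_i$ be one third of the net outflow at $i$, and let $\mathbb K_i=\{0\}$. Put $g_i=\frac16$ at the $n$ branch nodes and $g_i=0$ elsewhere. Assumption 1 holds.

For every $z$, the residuals sum to $-n/6$. The output of the method therefore has a node $o$ with

$$
v_o\ge\frac1{9L}\ge\frac{\log_2N}{144r}.
$$

Now replace $\mathbb K_i$ by $\mathbb R$ outside $B(o,r+1)$. The output on $B(o,1)$ is unchanged, and so is $v_o$.

The modified problem is feasible. Indeed, $B(o,r+2)$ induces a tree, which we root at $o$. Working away from the root, assign outward flows in $\{0,\frac12\}$. A node of degree two passes on its inflow. A branch node has at least two children, so it can send out its inflow plus $\frac12$. Set all other flows to zero. Every constraint in $B(o,r+1)$ then holds.

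*Part 2.* On the path $0,\dots,T$ with $T=2r+2$, impose $\frac12(z_t-z_{t-1})=0$ at each node $t\ge1$. Let $\mathbb D_0=\{1\}$, $\mathbb D_T=\{-1\}$, and $\mathbb D_t=[-1,1]$ otherwise. Some constraint $t$ is violated by at least $1/T$. The outputs at $t-1$ and $t$ depend only on the data in $[t-1-r,t+r]$, which misses an endpoint. Replacing that endpoint's set by $[-1,1]$ makes the problem feasible and preserves the violation. ∎

## Appendix D. Proof of Theorem 3

The upper bound adapts Caccioppoli's cutoff argument for elliptic equations. Here $M_j=M$ is constant, and Assumption 2 gives $cI\preceq M\preceq CI$.

*Blockwise bounds.* By (9), $\|(\delta_w^j)_i\|\le d(\eta_i^j\,|\,\mathbb K_i^\circ)+C$. Line 5 gives $d(\eta_i^{j+1}\,|\,\mathbb K_i^\circ)\le(\rho-1)\|(\delta_w^j)_i\|$. Since $\rho<2$, it follows that

$$
\|\delta_i^j\|\le C,\qquad\|\zeta_i^j\|\le Cj\qquad\text{for all }i,j. \tag{15}
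$$

*Cutoff estimates.* For $\phi\ge0$ and block vectors $u,u'$, define

$$
\|u\|_\nabla^2=\sum_i\sum_{p\sim i}(\phi_i-\phi_p)^2\|u_i\|^2,\qquad F(u,u')=\sum_i\sum_{p\sim i}|\phi_i^2-\phi_p^2|\,\|u_i\|\|u'_p\|.
$$

Write $\mathcal E=\mathcal E(\phi)$, so that $\|u\|_\nabla\le\sqrt{2\mathcal E}\max_i\|u_i\|$. The function $F$ is symmetric. Using $\phi_i+\phi_p\le2\phi_i+|\phi_i-\phi_p|$ and the Cauchy–Schwarz inequality, we get

$$
F(u,u')\le C\big(\|\Phi u\|+\|u\|_\nabla\big)\|u'\|_\nabla. \tag{16}
$$

The blocks of $M$ and $H$ between distinct nodes have norm at most one, and vanish unless the nodes are adjacent. Expanding in blocks gives

$$
\begin{gathered}
|\langle\Phi^2u,Mu'\rangle-\langle\Phi u,\Phi u'\rangle_M|\le F(u,u'),\qquad|\langle w,(\Phi^2H-H\Phi^2)x\rangle|\le F(w,x),\\
\|\Phi Mu\|\le C\big(\|\Phi u\|+\|u\|_\nabla\big).
\end{gathered} \tag{17}
$$

*Part 1.* Choose $J\in\{1,\dots,k\}$ to maximize $W=\|\Phi\eta^{J+1}\|$, and put $\overline w=\Phi^2\sum_{j=1}^Jw^{j+1}\in\mathbb K^\circ$. Fix $z\in\mathbb D$. For $j\le k$, (9) and (15) give

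$$
\|\Phi(u^j+\delta^j)\|\le W+C\|\phi\|,\qquad\|u^j+\delta^j\|_\nabla\le Ck\sqrt{\mathcal E}.
$$

The same bounds hold for the dual part $w^{j+1}$. The blocks of $\delta^j$ and $z^{j+1}-z$ are bounded by $C$, and $|f_\phi|\le\frac32\theta\|\phi\|^2$ on $\mathbb D$. Hence (7), (8), (16) and (17) yield

$$
\|\Phi u^{j+1}\|_M^2-\|\Phi u^j\|_M^2\le2\rho\langle\Phi^2w^{j+1},Hz-g\rangle+C\theta\|\phi\|^2+C\big(W+\|\phi\|+k\sqrt{\mathcal E}\big)\sqrt{\mathcal E}.
$$

Sum over $j\le J$. We have $\|\Phi u^1\|_M^2\le C\|\phi\|^2$ and $\|\Phi u^{J+1}\|_M^2\ge cW^2$. Young's inequality then gives

$$
cW^2\le Ck^2\big(\mathcal E+\lambda_k\|\phi\|^2\big)+2\rho\langle\overline w,Hz-g\rangle.
$$

If $\overline w$ is not a proof of infeasibility, the infimum of the last term over $\mathbb D$ is nonpositive. In that case $\|\eta_o^{k+1}\|\le W\le Ck(\mathcal E+\lambda_k\|\phi\|^2)^{1/2}$. The claim follows from (10) and $k^{-2}\le\lambda_k\|\phi\|^2$.

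*Part 2.* Let $h=\min\{1,\nu\}/(2\Delta+1)$ and $a\in(0,1]$. Take $\mathbb D_i=[-1,1]$, $P=\theta I$ and $q=0$. For each edge, impose $h(z_i-z_p)=0$ at one of its endpoints. At $o$, impose in addition $ha(z_o-1)=0$. Both assumptions hold, $\|g\|=ha$, and $z\equiv1$ is feasible.

The first step is $\delta^1=(0,-\beta g)$. The map $\zeta^j\mapsto\zeta^{j+1}$ is nonexpansive in $\|\cdot\|_M$ [1, Lem. 2]. Hence $\|\delta^j\|\le Ca$ and $\|y^{j+1}\|\le Cka$ for $j\le k$. Since $\mathbb K=\{0\}$, (6) gives $\|Hz^{j+1}-g\|\le Ca$, and so $\mathcal E(z^{j+1})\le Ca^2$. Inequality (7) with $z=0$ and $\phi\equiv1$ gives

$$
\tfrac\theta2\|z^{j+1}\|^2\le-\langle w^{j+1},g\rangle-\langle y^{j+1},M\delta^j\rangle\le Cka^2.
$$

Thus $\mathcal E(z)+\lambda_k\|z\|^2\le C_1a^2$ for each iterate $z$, and by convexity for each convex combination of iterates. We may take $C_1\ge\Delta+2\ge\operatorname{cap}(o,\lambda_k)$.

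By (4), $z_o^2\operatorname{cap}(o,\lambda_k)\le C_1a^2$. Choose $a^2=\operatorname{cap}(o,\lambda_k)/(4C_1)$. Then $|z_o|\le\frac12$, so $v_o(z)\ge ha/2$. ∎

## Appendix E. Proof of Theorem 4

Keep the notation of Appendix D, with $\phi_o=1$, and let constants also depend on $\mu$. Put

$$
s^j=\delta^{j+1}-\delta^j,\qquad t^j=y^{j+2}-y^{j+1}=\rho\delta^j+s^j,
$$

$$
E_j=\|\Phi\delta^j\|_M^2,\qquad X_j=\|\Phi s^j\|+\|\Phi t_z^j\|,\qquad Y_j=\|\delta^j\|_\nabla+\|\delta^{j+1}\|_\nabla.
$$

By (15), $Y_j^2\le C\mathcal E$ and $E_1\le C\|\phi\|^2$.

*Step 1.* Subtract (6) at consecutive iterations and pair the difference with $\Phi^2t^j$. Blockwise monotonicity of the normal cones and (17) give

$$
\langle\Phi t^j,\Phi s^j\rangle_M+\mu\|\Phi t_z^j\|^2\le F(s^j,t^j)+F(t_z^j,t_w^j).
$$

The first term equals $\frac\rho2(E_{j+1}-E_j)+(1-\frac\rho2)\|\Phi s^j\|_M^2$. By (16), the right side is at most $C(X_j+Y_j)Y_j$. Young's inequality and summation give

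$$
E_{j+1}-E_j+cX_j^2\le CY_j^2,\qquad\sum_{j=1}^kX_j^2\le C\big(\|\phi\|^2+k\mathcal E\big). \tag{18}
$$

*Step 2.* Fix a feasible $z^\star$ and define

$$
V_j=f_\phi(z^\star)-f_\phi(z^{j+1})+\langle\Phi^2H^\top w^{j+1},z^\star-z^{j+1}\rangle-\langle\Phi^2w^{j+1},Hz^\star-g\rangle.
$$

By (15), $V_1\le C\|\phi\|^2$. The first inclusion in (6) and the feasibility of $z^\star$ give

$$
V_j\ge-\langle\Phi^2(M\delta^j)_z,z^\star-z^{j+1}\rangle\ge-C\|\phi\|^2.
$$

The increment of $V_j$ is

$$
\begin{aligned}
V_{j+1}-V_j={}&\Big[f_\phi(z^{j+1})-f_\phi(z^{j+2})-\langle\Phi^2H^\top w^{j+1},t_z^j\rangle\Big]\\
&+\Big[\langle\Phi^2H^\top t_w^j,z^\star-z^{j+2}\rangle-\langle\Phi^2t_w^j,Hz^\star-g\rangle\Big].
\end{aligned}
$$

By the first inclusion in (6), the first bracket is at most $\langle\Phi^2t_z^j,(M\delta^j)_z\rangle$. By (17), the second is at most $-\langle\Phi^2t_w^j,Hz^{j+2}-g\rangle+F(t_w^j,z^\star-z^{j+2})$. Since $w^{j+1}\in\mathbb K^\circ$, the second inclusion in (6) at iteration $j+1$ gives

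$$
\langle\Phi^2t_w^j,Hz^{j+2}-g\rangle\ge\langle\Phi^2t_w^j,(M\delta^{j+1})_w\rangle.
$$

Combining these three bounds,

$$
V_{j+1}-V_j\le-\langle\Phi^2t^j,M\delta^{j+1}\rangle+\langle\Phi^2t_z^j,(M(\delta^j+\delta^{j+1}))_z\rangle+F(t_w^j,z^\star-z^{j+2}).
$$

Substitute $t^j=\rho\delta^j+s^j$ and $\delta^{j+1}=\delta^j+s^j$, and apply (15)–(17). This gives

$$
V_{j+1}-V_j\le-\rho E_j+C\big(\sqrt{E_j}+X_j+\sqrt{\mathcal E}\big)\big(X_j+\sqrt{\mathcal E}\big)\le-\tfrac\rho2E_j+C\big(X_j^2+\mathcal E\big).
$$

Summing and using (18), we obtain

$$
\sum_{j=1}^kE_j\le C\big(\|\phi\|^2+k\mathcal E\big). \tag{19}
$$

*Step 3.* By (6) and (17), $(e_o^j)^2\le2\|\Phi M\delta^j\|^2\le C(E_j+\mathcal E)$. Minimizing over $\phi$ in (19) proves the first claim.

For the second, take $\phi_i=\exp(-\operatorname{dist}(o,i)/\sqrt k)$. Then $(\phi_i-\phi_p)^2\le C\phi_i^2/k$ for $p\sim i$. Hence $\mathcal E\le C\|\phi\|^2/k$ and $Y_j^2\le C(E_j+E_{j+1})/k$. For $k$ above a constant, (18) gives $E_{j+1}\le(1+C/k)E_j$, so $E_k\le CE_j$ for all $j\le k$. Now (19) yields $E_k\le C\|\phi\|^2/k$, as required. For the remaining $k$, use (15) and $\|\phi\|\ge1$. On a path, $\|\phi\|^2\le C\sqrt k$. ∎

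## Appendix F. Proof of Lemma 2

The constant function gives $\operatorname{cap}(o,\lambda)\le\lambda N$. With $s=\operatorname{dist}(o,i)$, the following functions give $\operatorname{cap}(o,\lambda)\le C\chi_d(\lambda)$:

- for $d=1$, $\phi_i=\max\{0,1-s\sqrt\lambda\}$;
- for $d=2$, $\phi_i=\max\{0,1-\ln(1+s)/\ln(1+\lambda^{-1/4})\}$;
- for $d\ge3$, the indicator of $o$.

For the lower bound, let $\mathcal L$ be the graph Laplacian, so that $1/\operatorname{cap}(o,\lambda)=[(\mathcal L+\lambda I)^{-1}]_{oo}$. The eigenvalues of $\mathcal L$ are $4\sum_{t=1}^d\sin^2(\pi m_t/2n)\ge4\|m\|^2/n^2$, for $m\in\{0,\dots,n-1\}^d$. Its orthonormal eigenvectors are products of cosines, with squared entries at most $2^d/N$. Grouping by $s=\|m\|_\infty$ gives

$$
\frac1{\operatorname{cap}(o,\lambda)}\le\frac1{\lambda N}+\frac CN\sum_{s=1}^{n-1}\frac{s^{d-1}}{\lambda+s^2/n^2}\le\frac1{\lambda N}+\frac C{\chi_d(\lambda)}.
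$$

The last step follows by splitting the sum at $s=n\sqrt\lambda$. ∎
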